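\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\phat}{\hat p}
\newcommand{\eps}{\varepsilon_{\star,i}}
\newcommand{\Cb}{C_{\mathrm{bias}}}

\title{A Short Proof of the Error Propagation Bounds\\ for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model with an imperfect score misses its target, and the error is
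passed on when later models are trained on its samples. Khelifa, Turner and
Venkataramanan proved that the $\chi^2$-divergence created in one round of
training is comparable to the energy of the score error, provided that the error
is small and observable at the end of the sampling path. We give a short proof of
this theorem under the same assumptions. It rests on one self-bounding inequality
for the stochastic exponential, obtained from the It\^o isometry and the
Cauchy--Schwarz inequality. The upper and lower bounds come out together, with
explicit constants and the exact leading term. We also give short proofs of their
bounds on the divergence accumulated over many rounds, and remove the requirement
that the score errors be summable.
\end{abstract}

\section{Introduction}

Generative models that are retrained on their own samples can drift away from the
distribution they were meant to learn \cite{Ale24,Shu24}. This is known as
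\emph{model collapse}, and adding real data in each round is one way to limit it
\cite{Ber24}. For score-based diffusion models \cite{Son21}, a quantitative account
has to begin with the effect of the score error on a single round of sampling.

Upper bounds on this effect are usually derived from Girsanov's theorem
\cite{Che23}. Lower bounds are harder, because an error made along the sampling
path need not change the law of its endpoint. Khelifa, Turner and Venkataramanan
\cite{KTV} introduced an observability coefficient to account for this, proved a
two-sided bound for one round, and propagated it across rounds. The same authors
later showed that the score error energy alone cannot give a lower bound
\cite{KTVb}, and identified the limiting distribution caused by early stopping
\cite{KTVc}. For bounded test functions, Giapitzakis et al.\ \cite{Gia26} bound the
sampling error from above by a first-order term plus a quadratic remainder. These
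later works address different questions. To our knowledge the original argument is
the only proof so far of the two-sided bound, and our purpose is to replace it by a
simpler one.

\paragraph{Setting}
We work in the model of \cite{KTV}. Fix a density $\pdata$ on $\R^d$ and a
fresh-data fraction $\alpha\in(0,1]$, and put $\phat^0=\pdata$. In generation $i$, a
diffusion model is fitted to
\[
q_i:=\alpha\,\pdata+(1-\alpha)\,\phat^i ,
\]
and its output law is called $\phat^{i+1}$. The \emph{intra-generation} and
\emph{accumulated} divergences are
\[
I_i:=\chi^2(\phat^{i+1}\|q_i),\qquad D_i:=\chi^2(\phat^i\|\pdata).
\]
Our analysis of $I_i$ comes down to one question:
\begin{quote}
\emph{How far, in $L^2$, is the Girsanov density from its linear approximation?}
\end{quote}

\paragraph{Main contributions}
Let $\eps^2$ be the score error energy and $\eta_i\in[0,1]$ the observability
coefficient, both defined in \eqref{eq:energy} below.

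\smallskip
1. \emph{A linearization inequality.} Lemma~\ref{lem:key} answers the question
above. We bound the square of the linearization error by an affine function of that
same error, and solve the resulting quadratic inequality.

\smallskip
2. \emph{The two-sided bound.} Conditioning on the endpoint gives, for an explicit
constant $\kappa$,
\[
\big|\sqrt{I_i}-\sqrt{\eta_i}\,\eps\big|\le\kappa\,\eps^2
\]
(Theorem~\ref{thm:main}). This contains the main theorem of \cite{KTV}, their
Theorem~3.5, together with the lower bound in their Proposition~3.3. The proof needs
no Burkholder--Davis--Gundy (BDG) or other maximal inequality, no moments of the
log-likelihood ratio, and no splitting of the path space into events.

\smallskip
3. \emph{Accumulation.} A triangle inequality then gives the long-horizon results
\cite[Proposition~4.1 and Theorem~4.2]{KTV}, the latter in the precise form stated
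in their appendix (see Remark~\ref{rem:form}). Uniform boundedness of $D_i$ turns
out not to require small or summable errors.

\smallskip
No result of \cite{KTV} is used in the proofs.

\paragraph{Notation}
We write $a\vee b=\max\{a,b\}$ and $\chi^2(p\|q)=\E_q[(p/q-1)^2]$. The Euclidean norm
is $|\cdot|$. Unless another measure is indicated, $\E$ and
$\|X\|_r=(\E|X|^r)^{1/r}$ refer to the ideal path law $\Prob_i^\star$ defined next.

\section{Background and Assumptions}

\paragraph{Ideal and learned samplers}
Let $\bs_i^\star(\cdot,t)$, $t\in[t_0,T]$, be the score of the Ornstein--Uhlenbeck
forward process whose law at time $t_0$ is $q_i$, and let $\bs_{\theta_i}$ be its
estimate. We index the reverse process by the elapsed time $u=T-t\in[0,\tau]$, where
$\tau=T-t_0$, so that all stochastic integrals are ordinary It\^o integrals. Under
$\Prob_i^\star$ the coordinate process satisfies
\[
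\md\bY_u=\big[\tfrac12\bY_u+\bs_i^\star(\bY_u,T-u)\big]\md u+\md\bB_u,
\qquad \bY_\tau\sim q_i,
\]
where $\bB$ is a Brownian motion for the filtration $(\mathcal F_u)$. Replacing
$\bs_i^\star$ by $\bs_{\theta_i}$ gives the learned path law $\hat\Prob_i$, under which
$\bY_\tau\sim\phat^{i+1}$. As in \cite{KTV}, the two samplers have the same initial
law, time is continuous, and $\phat^i\ll\pdata$ for every $i$.

\paragraph{Girsanov quantities}
Suppressing the index $i$, put $\be_u=(\bs_{\theta_i}-\bs_i^\star)(\bY_u,T-u)$ and
\[
M_u=\int_0^u\be_v\cdot\md\bB_v,\qquad
V_u=\int_0^u|\be_v|^2\,\md v,\qquad
L_u=\exp\big(M_u-\tfrac12V_u\big).
\]
The letters $M,V,L$ without a subscript denote the values at time $\tau$. In
\cite{KTV} these are written $M_T^i$, $\langle M^i\rangle_T$ and $e^{Z_T^i}$. The
energy, which we take to be finite, and the observability coefficient are
\begin{equation}\label{eq:energy}
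\eps^2:=\E V,\qquad
\eta_i:=\frac{\operatorname{Var}\big(\E[M\mid\bY_\tau]\big)}{\eps^2},
\end{equation}
with $\eta_i=0$ when $\eps=0$.

We use two facts of stochastic calculus \cite[Chapter~IV]{RY}. The first is the
equation $\md L_u=L_u\,\md M_u$. The second is the It\^o isometry: if $\mathbf f$ is
progressively measurable and $\E\int_0^\tau|\mathbf f_u|^2\md u<\infty$, then
$\int_0^\tau\mathbf f_u\cdot\md\bB_u$ has mean zero and second moment
$\E\int_0^\tau|\mathbf f_u|^2\md u$. In particular $\E M=0$ and $\|M\|_2=\eps$, so
$\eta_i\le1$.

\paragraph{Assumptions}
We keep the labels of \cite{KTV}. Their (A1), finiteness of the energy along
learned paths, will not be needed. The following are imposed for all $i\ge i_0$,
with constants independent of $i$.
\begin{itemize}[leftmargin=3.2em,itemsep=2pt]
\item[\textbf{(A2)}] $(L_u)$ is a $\Prob_i^\star$-martingale, and Girsanov's formula
$\md\hat\Prob_i=L\,\md\Prob_i^\star$ holds.
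\item[\textbf{(A3)}] $\E L^{1+\delta}\le C_\delta$, where $\delta>1$.
\item[\textbf{(A4)}] $\E V^{2+\gamma}\le K_\gamma\,\eps^{2(2+\gamma)}$, where
$\gamma>\max\{2,4/(\delta-1)\}$.
\end{itemize}
Our bounds are expressed through
\begin{equation}\label{eq:constants}
\Lambda:=(1+C_\delta)^{1/(1+\delta)},\qquad
\kappa:=(1+\sqrt2)\,\Lambda\,K_\gamma^{1/(2+\gamma)},\qquad
C:=\kappa^2/3 .
\end{equation}
Note that (A3) gives $\|1\vee L\|_{1+\delta}\le\Lambda$.

\section{Divergence Bounds Within a Generation}

\paragraph{Key technical ideas}
The two quantities we wish to compare are norms of projections onto the endpoint:
\begin{equation}\label{eq:proj}
\sqrt{I_i}=\big\|\E[L-1\mid\bY_\tau]\big\|_2,\qquad
\sqrt{\eta_i}\,\eps=\big\|\E[M\mid\bY_\tau]\big\|_2 .
\end{equation}
They therefore differ by at most the $L^2$ norm of $\Delta:=L-1-M$. The plan of
linearizing $L$ and then projecting is that of \cite{KTV}, and the role of $M$ as the
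first variation of $L$ is classical in sensitivity analysis \cite{Fou99,PSW19}.
What changes here is the estimate of the remainder. It can be written in two ways:
\[
\Delta=\int_0^\tau(L_u-1)\,\md M_u
\qquad\text{and}\qquad
\Delta=(L-1-\log L)-\tfrac12V .
\]
The first bounds $\|\Delta\|_2^2$ in terms of $(L-1)^2$. The second bounds $(L-1)^2$
in terms of the \emph{first} power of $\Delta$. Together they close the estimate.

\subsection{Linearization via Self-Bounding}

\begin{lemma}[Linearization of the Girsanov density]\label{lem:key}
If $(L_u)$ is a martingale and $\E L^2<\infty$, then
\[
\|L-1-M\|_2\le(1+\sqrt2)\,\|(1\vee L)\,V\|_2 .
\]
\end{lemma}

Appendix~\ref{app:key} contains the proof. Its ingredients are standard, and the
device of bounding a norm by a lower power of itself is familiar, for instance
from the textbook proof of the BDG inequality \cite[Chapter~IV, \S4]{RY}. We are not
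aware of an earlier appearance of the inequality itself.

\subsection{Two-Sided Bounds}

The right side of Lemma~\ref{lem:key} has two factors, one controlled by (A3) and the
other by (A4). One application of H\"older's inequality gives the main result.

\begin{theorem}[Two-sided control of $I_i$]\label{thm:main}
Assume (A2)--(A4). For every $i\ge i_0$,
\begin{equation}\label{eq:sharp}
\big|\sqrt{I_i}-\sqrt{\eta_i}\,\eps\big|\le\kappa\,\eps^2 ,
\end{equation}
and hence
\begin{equation}\label{eq:two}
\tfrac14\,\eta_i\,\eps^2-C\eps^4\;\le\;\chi^2(\phat^{i+1}\|q_i)\;\le\;
4\,\eta_i\,\eps^2+4C\eps^4 .
\end{equation}
If moreover $\eps^2\le\eta_i/(8C)$, then
\begin{equation}\label{eq:clean}
\tfrac18\,\eta_i\,\eps^2\le I_i\le\tfrac92\,\eta_i\,\eps^2 .
\end{equation}
\end{theorem}

See Appendix~\ref{app:main} for the proof. Since $\eta_i\le1$ and $C$ depends only on
$(\delta,C_\delta,\gamma,K_\gamma)$, \eqref{eq:two} implies the inequality of
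\cite[Theorem~3.5]{KTV}, with $c=4C$. Their conclusion $I_i\asymp\eps^2$, for small
errors and $\eta_i\ge\underline\eta>0$, follows from \eqref{eq:clean}. The bound
\eqref{eq:sharp} says more: $I_i/(\eta_i\eps^2)\to1$ as $\eps^2/\eta_i\to0$. The mixture
structure of $q_i$ plays no role, so the theorem also covers a diffusion model that
is trained only once.

\begin{remark}[Comparison with the original proof]
The argument in \cite[Appendices~C--E]{KTV} expands $L=e^Z$ in $Z=M-V/2$. It needs
one lemma to transfer observability from $M$ to $Z$, and another for the second and
fourth moments of $Z$, which uses BDG. The Taylor remainder is then split according
to the sign of $Z$, and the positive part requires BDG again at exponent
$4(\delta+1)/(\delta-1)$. The lower and upper bounds are assembled separately.
Lemma~\ref{lem:key} replaces all of these estimates, and it uses no moment of $M$
beyond the second.
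\end{remark}

\section{Accumulation Over Generations}

We now pass from $I_i$ to $D_i$. Put $R_i=\phat^{i+1}/q_i$ and $Q_i=q_i/\pdata$.
Following \cite{KTV}, we separate the new error from the inherited one:
\begin{equation}\label{eq:split}
\frac{\phat^{i+1}}{\pdata}-1
=(R_i-1)\,Q_i+(1-\alpha)\Big(\frac{\phat^i}{\pdata}-1\Big).
\end{equation}
The two results below correspond to the two directions of the triangle inequality
in $L^2(\pdata)$. Both are proved in Appendix~\ref{app:acc}.

\subsection{Errors That Persist}

\begin{proposition}[Persistent errors]\label{prop:persist}
Assume (A2)--(A4), and let $\eta_i\ge\underline\eta>0$ and $\eps^2\le\eta_i/(8C)$ for
$i\ge i_0$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If $\sum_i\eps^2=\infty$, then $\sum_iD_i=\infty$.
\item If $\eps\ge\underline\varepsilon>0$ for all large $i$, then
$\displaystyle\limsup_{i\to\infty}D_i\ge
\frac{\alpha\,\underline\eta\,\underline\varepsilon^2}{16(1+(1-\alpha)^2)}$.
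\end{enumerate}
\end{proposition}

This is \cite[Proposition~4.1]{KTV}. Given Theorem~\ref{thm:main}, our derivation is
a condensed version of theirs.

\subsection{Errors Under a Tail Condition}

\paragraph{The tail assumption}
Fix $\zeta\in(0,1)$, let $p'=(\delta+1)/(\delta-1)$, and set
$\mathcal G_i=\{|\phat^i/\pdata-1|\le\sqrt{D_i/\zeta}\}$.
\begin{itemize}[leftmargin=3.2em]
\item[\textbf{(A5)}] $D_{i_0}<\infty$, and
$\E_{q_i}\big[Q_i^{p'}\mathbf 1_{\mathcal G_i^c}\big]\le C_\zeta\,\zeta$ for all
$i\ge i_0$.
\end{itemize}
In \cite{KTV} the level is first written $\zeta_i$, but both the constant $\Cb$ in
their theorem and its proof take $\zeta_i\equiv\zeta$. Finiteness of $D_{i_0}$ is
implicit there. It is necessary for $(D_i)_{i\ge i_0}$ to be bounded, and automatic if
$i_0=0$. Define
\[
b:=\frac{1-\alpha}{\sqrt\zeta},\qquad
h:=\Lambda^2(C_\zeta\zeta)^{1/p'},\qquad
x_*:=\frac{\Lambda^2b}{\alpha^2}+\frac{\sqrt{\Lambda^2+h}}{\alpha},\qquad
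D_{\max}:=D_{i_0}\vee x_*^2,
\]
and the discounted sums
\[
S_N:=\sum_{i=i_0}^{N-1}(1-\alpha)^{2(N-1-i)}\eps^2,\qquad
U_N:=S_N+(1-\alpha)^{2(N-i_0)}D_{i_0}.
\]

\begin{theorem}[Stability and discounted accumulation]\label{thm:acc}
Assume (A2)--(A5). Then $D_N\le D_{\max}$ for all $N\ge i_0$. If also $\eps\le1$ for
all $i\ge i_0$, then for all $N\ge i_0$,
\begin{equation}\label{eq:bias}
U_N-\Cb\le D_N\le U_N+\Cb,\qquad\text{with }\Cb:=D_{\max},
\end{equation}
and, with $H:=(1+\kappa)(1+b\sqrt{D_{\max}})^{1/2}$,
\begin{equation}\label{eq:forget}
\sqrt{D_N}\le(1-\alpha)^{N-i_0}\sqrt{D_{i_0}}
+H\sum_{i=i_0}^{N-1}(1-\alpha)^{N-1-i}\eps+\frac{\sqrt h}{\alpha}.
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem:form}
Theorem~4.2 of \cite{KTV} is displayed as $D_N+\Cb\asymp U_N$. This cannot be read as
a bound on the ratio of the two sides that is uniform in $N$, because $\Cb>0$ while
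$U_N\to0$ for summable energies. The precise version, their Theorem~F.7, asserts
that $\sup_{N\ge i_0}D_N<\infty$ and
\begin{align*}
D_N+\Cb&\ge\frac{\alpha\underline\eta}{16}
\big(S_N-(1-\alpha)^{2(N-i_0)}D_{i_0}\big),\\
D_N&\le3(1-\alpha)^{2(N-i_0)}D_{i_0}+12\bar C_AS_N+\Cb,
\end{align*}
with a constant $\bar C_A\ge1$. Both inequalities follow from \eqref{eq:bias},
without summability or observability, and our bias constant is no larger than
theirs (Appendix~\ref{app:compare}). In both papers the bias is at least
$\sup_{N\ge i_0}D_N$, so the substance of these inequalities is the uniform bound. The
forgetting of old errors is better seen in \eqref{eq:forget}, whose additive term
comes only from the tail set and tends to zero with $C_\zeta$.
\end{remark}

\section{Conclusion and Open Questions}

The two-sided bound of \cite{KTV} follows from a single $L^2$ inequality for the
stochastic exponential, which also identifies $\eta_i\eps^2$ as the exact leading
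term of the divergence. The lower bound remains perturbative: \eqref{eq:sharp} gives
none once $\kappa\eps\ge\sqrt{\eta_i}$. Like the original, our analysis leaves out
initialization and discretization errors. It would also be useful to know the
weakest tail condition under which the additive term in \eqref{eq:forget} can be
dropped.

\appendix

\section{Proof of the Linearization Inequality (Lemma~\ref{lem:key})}\label{app:key}

\begin{proof}
Let $\Delta=L-1-M$ and $w=\|(1\vee L)V\|_2$. We may assume $w<\infty$. Both $L$ and $M$
are square integrable, so $\|\Delta\|_2<\infty$.

\medskip\noindent\emph{1. From $(L-1)^2$ to $\Delta$.}
For every $x>0$,
\[
x-1-\log x=\int_1^x\frac{y-1}{y}\,\md y\ge\frac{(x-1)^2}{2(1\vee x)} .
\]
Since $\log L=M-V/2$, taking $x=L$ gives $(L-1)^2\le(1\vee L)(2\Delta+V)$. Multiply by
$V$, and use Cauchy--Schwarz and $\|V\|_2\le w$:
\begin{equation}\label{eq:first}
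\E\big[(L-1)^2V\big]\le w\,\|2\Delta+V\|_2\le2w\|\Delta\|_2+w^2 .
\end{equation}

\noindent\emph{2. From $\Delta$ to $(L-1)^2$.}
The equation $\md L_u=L_u\,\md M_u$ gives $\Delta=\int_0^\tau(L_u-1)\,\be_u\cdot\md\bB_u$.
By the martingale property and Jensen's inequality,
$(L_u-1)^2\le\E[(L-1)^2\mid\mathcal F_u]$. As $\be_u$ is $\mathcal F_u$-measurable,
\begin{equation}\label{eq:second}
\|\Delta\|_2^2=\int_0^\tau\E\big[(L_u-1)^2|\be_u|^2\big]\md u
\le\int_0^\tau\E\big[(L-1)^2|\be_u|^2\big]\md u
=\E\big[(L-1)^2V\big].
\end{equation}
The first equality is the It\^o isometry, which applies because the right side is
finite by \eqref{eq:first}.

\medskip
Combining \eqref{eq:first} and \eqref{eq:second} gives $(\|\Delta\|_2-w)^2\le2w^2$, so
$\|\Delta\|_2\le(1+\sqrt2)w$.
\end{proof}

\section{Proof of the Two-Sided Bound (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
By (A2), $\E_{\phat^{i+1}}f=\E[L\,f(\bY_\tau)]$ for every bounded measurable $f$. Since
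$\bY_\tau\sim q_i$, this means
\begin{equation}\label{eq:ratio}
R_i(\bY_\tau)=\E[L\mid\bY_\tau],\qquad R_i=\phat^{i+1}/q_i .
\end{equation}
This proves the first identity in \eqref{eq:proj}. The second is the definition of
$\eta_i$, since $\E M=0$. Conditional expectation is a contraction in $L^2$, so the
triangle inequality, Lemma~\ref{lem:key} and H\"older's inequality give
\[
\big|\sqrt{I_i}-\sqrt{\eta_i}\,\eps\big|
\le\|L-1-M\|_2
\le(1+\sqrt2)\,\|1\vee L\|_{1+\delta}\,\|V\|_{2+\gamma}
\le\kappa\,\eps^2 .
\]
The lemma applies by (A2) and (A3). H\"older's inequality requires
$\frac1{1+\delta}+\frac1{2+\gamma}\le\frac12$, which is the condition
$\gamma\ge4/(\delta-1)$. The last step is (A3) and (A4). This proves
\eqref{eq:sharp}.

By \eqref{eq:sharp}, each of $\sqrt{I_i}$ and $\sqrt{\eta_i}\,\eps$ is at most the other
plus $\kappa\eps^2$. Squaring these two inequalities with
$(x+y)^2\le4x^2+\frac43y^2$ gives \eqref{eq:two}. Substituting
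$C\eps^2\le\eta_i/8$ gives \eqref{eq:clean}.
\end{proof}

\section{Proofs of the Accumulation Bounds}\label{app:acc}

Let $a_i$ be the $L^2(\pdata)$ norm of $(R_i-1)Q_i$, so that
$a_i^2=\E_{q_i}[(R_i-1)^2Q_i]$. When $D_i<\infty$, the triangle inequality in
\eqref{eq:split} gives
\begin{equation}\label{eq:triangle}
a_i-(1-\alpha)\sqrt{D_i}\le\sqrt{D_{i+1}}\le a_i+(1-\alpha)\sqrt{D_i}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:persist}}

\begin{proof}
Since $Q_i\ge\alpha$, we have $a_i^2\ge\alpha I_i$. The left half of
\eqref{eq:triangle} and \eqref{eq:clean} give, for $i\ge i_0$,
\[
D_{i+1}+(1-\alpha)^2D_i\ge\tfrac12a_i^2\ge\frac{\alpha\underline\eta}{16}\,\eps^2 .
\]
(If $D_i=\infty$ and $\alpha<1$ this is trivial. If $\alpha=1$ the inherited term in
\eqref{eq:split} is absent.) Summing over $i$ proves (i), and taking the upper
limit proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}

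\begin{proof}
\emph{1. The new error.}
By \eqref{eq:ratio}, Jensen's inequality and $|L-1|\le1\vee L$, we have
$\|R_i-1\|_{L^{1+\delta}(q_i)}\le\Lambda$. In particular $I_i\le\Lambda^2$. Suppose
$D_i<\infty$. On $\mathcal G_i$ we have $Q_i\le1+b\sqrt{D_i}$. On $\mathcal G_i^c$ we use,
as in \cite{KTV}, H\"older's inequality with exponents $(1+\delta)/2$ and $p'$,
followed by (A5). This yields
\begin{equation}\label{eq:new}
a_i^2\le(1+b\sqrt{D_i})\,I_i+h .
\end{equation}

\noindent\emph{2. The uniform bound.}
By \eqref{eq:triangle} and \eqref{eq:new}, $\sqrt{D_{i+1}}\le F(\sqrt{D_i})$ for the
nondecreasing function
\[
F(x)=(1-\alpha)x+\sqrt{\Lambda^2(1+bx)+h}.
\]
For $x\ge x_*$ we have $\alpha^2x\,(x-\Lambda^2b/\alpha^2)\ge\Lambda^2+h$, which says
that $F(x)\le x$. Hence $F$ maps $[0,\sqrt{D_{\max}}]$ into itself. This interval
contains $\sqrt{D_{i_0}}$, so $D_N\le D_{\max}$ for all $N\ge i_0$ by induction.

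\medskip\noindent\emph{3. The discounted bounds.}
Now let $\eps\le1$ for all $i\ge i_0$. We have $U_{i_0}=D_{i_0}\le D_{\max}$ and
$U_{N+1}\le(1-\alpha)U_N+1$. Since $\alpha D_{\max}\ge\alpha x_*^2\ge1$, induction gives
$U_N\le D_{\max}$. Thus $D_N$ and $U_N$ both lie in $[0,D_{\max}]$, which proves
\eqref{eq:bias}. Finally, \eqref{eq:sharp} gives $\sqrt{I_i}\le(1+\kappa)\eps$, so
$a_i\le H\eps+\sqrt h$ by \eqref{eq:new}. Iterating the right half of
\eqref{eq:triangle} proves \eqref{eq:forget}.
\end{proof}

\subsection{Comparison of the Bias Constants}\label{app:compare}

This subsection only verifies the comparison made in Remark~\ref{rem:form}. The
bias constant of \cite[Theorem~F.7]{KTV} is at least their uniform bound on
$(D_i)_{i\ge i_0}$. Any such bound is at least $D_{i_0}$. Their explicit one
\cite[Theorem~F.6]{KTV} is at least the square of
\[
\frac{\sqrt{C_0}+K/\alpha}{3\alpha/4-\rho},
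\qquad C_0=C_{\mathrm{loc}}+C_{\mathrm{tail}},\quad K=b\,(C_{\mathrm{loc}}+4),
\]
where $0<\rho<3\alpha/4$ and
\[
C_{\mathrm{loc}}=2^\delta\rho^{1-\delta}(1+C_\delta)\ge\Lambda^2,\qquad
C_{\mathrm{tail}}=2^{2\delta/(1+\delta)}h\ge h .
\]
The fraction is therefore at least $(\sqrt{\Lambda^2+h}+\Lambda^2b/\alpha)/\alpha=x_*$.
So their bias constant is at least $D_{i_0}\vee x_*^2$, which is ours.

\end{document}
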